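# One Convex Problem Can Have Any Learning-Rate Tuning Landscape

Claude

*Autonomous unpublished manuscript*

## Abstract

Schaipp et al. (2025) use a convex last-iterate bound to predict how the final loss of one problem changes with the learning-rate schedule. We show that convexity cannot justify such predictions. Fix a compact family of continuous schedules that end at zero. Up to a positive scale factor and arbitrarily small error, *every* continuous non-negative function on this family is the final loss of SGD on a single convex quartic with isotropic additive noise. The quartic is normalized by $1/\sqrt T$ and is otherwise the same for all large horizons $T$. Degree four is minimal, since quadratics obey a sharp transfer inequality. For compact sweeps of `wsd` and `cosine` schedules, we also construct non-smooth examples without rescaling. In one of them, linear decay tuned over the sweep essentially attains its worst-case error, while `wsd` and `cosine` attain an arbitrarily small fraction of it.

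## 1 Introduction

Schedules are tuned by running many of them on one training problem and comparing the final losses. We call the resulting map from schedules to losses the *tuning landscape* of the problem.

Schaipp et al. (2025) found that this landscape, for language models, resembles a convex suboptimality bound of Defazio et al. (2023). The bound predicts that linear decay is the best cooldown after tuning. It predicts that the best base learning-rate for linear decay is about $e^{0.7}$ times that for a 20% cooldown, and that it decreases with the horizon.

Worst-case bounds of this form are now known exactly for smooth stochastic problems with short steps (Grimmer & Shen, 2026; Condat & Richtárik, 2026). However, the worst-case problem changes with the schedule, whereas a sweep keeps the problem fixed. One would like to strengthen the predictions to statements about the loss itself, even at the cost of large constants. We show where this is possible and where it fails.

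**Summary and contributions.** All results concern large horizons and continuous schedules that end at zero.

1. On any compact family of schedules, convex quartics with isotropic additive noise approximate every continuous non-negative landscape, up to scale (Theorem 3.1). The dimension and the scale depend on the target and the accuracy, but not on the horizon.
2. On every quadratic with additive noise, learning rates transfer from `wsd` to linear decay. We give the best constants for the rule that preserves the summed learning rate (Proposition 3.2).
3. On families in which a schedule can be identified before it ends, non-smooth examples approximate every continuous landscape below an explicit envelope, without rescaling (Theorem 3.3). They give the largest possible failure of tuned linear decay (Corollary 4.2).

**Setup.** We minimize $f(x)=\mathbb E_\xi[f(x,\xi)]$ over $\mathbb R^d$, where each $f(\cdot,\xi)$ is convex. A *profile* is a continuous function $h:[0,1]\to[0,\infty)$ that is positive on $(0,\tau_h)$ and zero on $[\tau_h,1]$, for some $\tau_h\in(0,1]$. It includes the base learning-rate and need not be monotone. The case $\tau_h<1$ describes a shorter run. The iterates are

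$$x_{t+1}=x_t-\alpha_tg_t,\qquad \alpha_t=\frac{h(t/T)}{\sqrt T},\qquad g_t\in\partial f(x_t,\xi_t),\qquad 1\le t<T,$$

with i.i.d. samples $\xi_t$. The tuning landscape is

$$L_T(h):=\sqrt T\;\mathbb E[f(x_T)-\min f].$$

**`Cosine` and `wsd` schedules.** For a base learning-rate $\gamma>0$ and a cooldown fraction $c\in(0,1]$, let

$$\mathrm{wsd}_{\gamma,c}(s)=\gamma\min\{1,(1-s)/c\},\qquad \mathrm{cosine}_\gamma(s)=\tfrac\gamma2(1+\cos\pi s).$$

Linear decay is the case $c=1$. The *standard sweep* $K_0$ consists of these profiles with $\gamma\in[\gamma_0,\gamma_1]$ and $c\in[c_0,1]$. The positive constants $\gamma_0,\gamma_1,c_0$ are arbitrary but fixed.

**Notation and naming convention.** We write $h_t=h(t/T)$, $S_h(s)=\int_s^1h$ and $R_t=\sum_{j=t+1}^{T-1}\alpha_j$. Throughout, $K$ is a set of profiles that is compact in the uniform norm, and $H=\max_{h\in K}\|h\|_\infty$.

A profile is *regular* if $\tau_h=1$ and $h(s)\asymp(1-s)^p$ near $1$ for some $p>0$. For unit initial distance and unit gradient bound, exchanging the sums in the bound of Schaipp et al. gives

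$$\Omega_{T-1}=\frac1{2R_0}+\frac12\sum_{t=1}^{T-2}\frac{\alpha_t^2}{R_t}+\frac{\alpha_{T-1}}2 .$$

For regular profiles, $\sqrt T\alpha_t^2/R_t=O\big(T^{-1}(1-t/T)^{p-1}\big)$. Dominated convergence then yields

$$\sqrt T\,\Omega_{T-1}\to\Omega(h):=\frac1{2S_h(0)}+\frac12\int_0^1\frac{h(s)^2}{S_h(s)}\,ds.\tag{1}$$

## 2 Related Work

**Learning-rate schedules.** Bu et al. (2026) use the integral form (1) to build scaling laws. For power-law least squares, optimal schedules are derived by Li et al. (2026) and Bordelon & Mori (2026). In such a model, Colomban et al. (2026) show that linear decay is the best `wsd` schedule and compute transfer factors. Singh et al. (2026) show that multiplicative noise can remove the benefit of cooldown. These works compute the landscapes of particular models. We ask which landscapes are possible.

**Last-iterate lower bounds.** Harvey et al. (2019), Zamani & Glineur (2025), Kornowski & Shamir (2026) and Grimmer & Shen (2026) construct hard problems for a given schedule. Theorem 3.3 borrows their device of displacing a fresh coordinate at each step. It also stores the history of the run in tiny coordinates, as in Schliserman et al. (2025) and Livni (2024). The new requirement is that one function must give prescribed losses for a continuum of schedules.

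**Prescribed behavior.** The closest example we know is the *non-convex* combination lock of Agarwal et al. (2021, App. E.4), which rewards one chosen schedule. Our question is also in the spirit of Greenbaum et al. (1996), who prescribe convergence curves for GMRES.

Our proof uses the Stone–Weierstrass argument for bilinear control systems (Fliess, 1976; Sussmann, 1976). It also uses two known effects: summary statistics of high-dimensional SGD follow an ODE (Ben Arous et al., 2022), and noise in stiff directions moves flat directions (Blanc et al., 2020). We show that a universal class of bilinear systems fits inside a jointly convex quartic, with the learning rate as the control.

## 3 Universality Results

### 3.1 Convex Quartics

We consider problems of the form

$$f(x,\xi)=\frac{F(x)}{\sqrt T}+\langle\xi,x\rangle,\tag{2}$$

where $F$ does not depend on $T$. This normalization puts the loss on the scale $1/\sqrt T$ of the bound. We assume isotropic noise:

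**(A1)** $\mathbb E\xi=0$, $\mathbb E\xi\xi^\top=I/d$, and $\|\xi\|=1$ almost surely.

Examples are the uniform distribution on the sphere and normalized random signs.

**Theorem 3.1.** *Let $\Phi:K\to[0,\infty)$ be continuous and let $\delta>0$. There exist a dimension $d$, a unit vector $x_1$, a scale $\kappa>0$ and matrices $P_0,P_1,P_2$ with the following properties. The convex polynomial*

$$F(x)=\|P_0x\|^2+\|P_1x\|^4+\|P_2x\|^4$$

*has the unique minimizer $0$. Under (A1), for all sufficiently large $T$, SGD on (2) satisfies*

$$|L_T(h)-\kappa\Phi(h)|\le\mathbb E\,|F(x_T)-\kappa\Phi(h)|\le\kappa\delta\qquad\text{for all }h\in K.$$

*Moreover, uniformly in $h$ and $t$, we have $\mathbb E\|g_t\|^2=1+O(1/T)$ and, almost surely, $\alpha_t\|\nabla^2f(x_t)\|=O(T^{-2/3})$.*

The initial distance is one and the gradient norms are asymptotically constant, as in the simulations of Schaipp et al. The steps are far below the stability threshold, so the effect does not come from chaotic large-step dynamics.

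The construction has two stiff, high-dimensional blocks and one slow block $w$. Noise inflates each stiff block to a radius determined by the current learning rate. Through the quartic terms, the two radii set the curvature felt by $w$. Hence $w$ follows a linear ODE controlled by $h$, and linear functionals of such ODEs approximate $\sqrt\Phi$. When the learning rate reaches zero, the stiff blocks collapse and the square of this functional dominates the loss. The proof is in Appendix B.

> **Takeaway:** Convexity, small steps and isotropic noise do not restrict the shape of the tuning landscape over schedules that end at zero.

### 3.2 Quadratics

The profiles $\mathrm{wsd}_{\gamma,c}$ and $\mathrm{wsd}_{(2-c)\gamma,1}$ have the same area. On quadratics, this makes their losses comparable.

**Proposition 3.2.** *In (2), let $F(x)=\frac12x^\top Ax$ with $A\succeq0$. Let $x_1$ be arbitrary and let $\xi$ be centered with finite variance. Then $L(h)=\lim_TL_T(h)$ exists, and for all $\gamma>0$ and $c\in(0,1]$,*

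$$\sqrt{c(2-c)}\;L(\mathrm{wsd}_{\gamma,c})\le L(\mathrm{wsd}_{(2-c)\gamma,1})\le\frac{(2-c)^2}{3-2c}\;L(\mathrm{wsd}_{\gamma,c}).$$

*Neither constant can be improved.*

For $c=0.2$ the constants are $0.6$ and about $1.246$. Multiplying a tuned `wsd` rate by $1.8$ therefore comes within a factor $2.08$ of the best limiting loss of linear decay, whatever the spectrum. In particular, Theorem 3.1 fails for quadratics. No polynomial of degree three is convex, so degree four is minimal.

### 3.3 Non-smooth Examples at the Scale of the Bound

The scale $\kappa$ in Theorem 3.1 may be small. One could therefore hope that the predictions become valid once the losses are comparable to the bound. To rule this out, we consider families in which a schedule can be identified while it runs.

**(A2)** Every $h\in K$ has $\tau_h=1$. There is a continuous $r:K\to[0,1)$ such that, if $h,h'\in K$ agree on $[0,s]$ for some $s>r(h)$, then $h=h'$. The envelope

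$$V(h):=\frac14\int_{r(h)}^1\frac{h(s)^2}{S_h(s)}\,ds$$

is finite and continuous on $K$.

The standard sweep satisfies (A2) with $r(\mathrm{cosine}_\gamma)=0$ and $r(\mathrm{wsd}_{\gamma,c})=1-c$. Indeed, $h(0)$ reveals $\gamma$, a cosine is affine on no interval, and any positive value during cooldown reveals $c$. During cooldown $h^2/S_h=2\gamma/c$, so $V(\mathrm{wsd}_{\gamma,c})=\gamma/2$.

**Theorem 3.3.** *Assume (A2). Let $\Phi$ be continuous with $0\le\Phi\le V$, and let $b\ge0$ and $\delta>0$. For every sufficiently large $T$, there exist a convex, piecewise linear, $1$-Lipschitz function in dimension $O(T)$, a deterministic subgradient oracle and a point $x_1$ such that*

$$\big|L_T(h)-b\,(1-bS_h(0))_+-\Phi(h)\big|\le\delta\qquad\text{for all }h\in K.$$

*The distance from $x_1$ to a minimizer is at most $1$. It is $O(1/T)$ if $b=0$.*

The term with $b$ is an ordinary optimization error, which penalizes small learning rates. The next bound shows that the constant $1/4$ in $V$ cannot be raised. It follows from the technique of Zamani & Glineur (2025, Lemma 2.1), and we claim no novelty for it.

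**Lemma 3.4.** *Let $h$ be regular. Uniformly over deterministic convex $1$-Lipschitz problems with a minimizer within distance $D\le1$ of $x_1$,*

$$L_T(h)\le\frac{D^2}{4S_h(0)}+\frac14\int_0^1\frac{h(s)^2}{S_h(s)}\,ds+o(1).$$

Taking $b=0$ and letting $\delta\to0$ slowly in Theorem 3.3 gives a characterization.

**Corollary 3.5.** *Let $K$ consist of regular profiles and satisfy (A2) with $r\equiv0$. A continuous $\Phi$ is a uniform limit of landscapes $L_T$ of deterministic convex $1$-Lipschitz problems, with initial distance tending to zero, if and only if $0\le\Phi\le V$.*

This applies, for example, to a joint learning-rate sweep of `cosine`, linear decay and `wsd` with 20% cooldown. The proofs for Sections 3.2 and 3.3 are in Appendix C.

## 4 Applications

Choosing $\Phi=\Omega$ on $K_0$ in Theorem 3.1 gives a convex problem whose landscape is proportional to the bound, to any accuracy. Choosing $\Phi(h)=\|h-h^\circ\|_\infty$ gives a problem whose best schedule in $K$ lies within $2\delta$ of an arbitrary $h^\circ\in K$. We now turn to the specific tuning rules.

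### 4.1 Learning-Rate Transfer Across Schedules and Horizons

Fix $\tau_0>0$. For $\tau\in[\tau_0,1]$, let $h_{\gamma,c,\tau}(s)=\mathrm{wsd}_{\gamma,c}(\min\{s/\tau,1\})$. This is a `wsd` run of length $\tau T$.

**Corollary 4.1.** *Let $\Gamma(c,\tau)\in[\gamma_0,\gamma_1]$ and $E(c,\tau)>0$ be continuous on $[c_0,1]\times[\tau_0,1]$, and let $0<\delta\le1/2$. There is a problem as in Theorem 3.1 such that, for all large $T$ and all $\gamma,c,\tau$ in these ranges, $L_T(h_{\gamma,c,\tau})$ lies within a factor $1\pm\delta$ of*

$$\kappa\,E(c,\tau)\left(\frac{\Gamma(c,\tau)}\gamma+\frac\gamma{\Gamma(c,\tau)}\right).$$

*Every best base learning-rate in $[\gamma_0,\gamma_1]$ equals $\Gamma(c,\tau)(1+O(\sqrt\delta))$.*

*Proof.* The parametrization is continuous and injective on a compact set. The displayed expression without $\kappa$ is therefore a continuous positive function $\Phi$ of the profile. Apply Theorem 3.1 with accuracy $\delta\min\Phi$. A minimizer satisfies $\cosh\ln(\gamma/\Gamma)\le(1+\delta)/(1-\delta)$. ∎

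Each sweep is almost exactly of the form $A/\gamma+B\gamma+C$ that Schaipp et al. fit to their data. Yet the transfer factor $\Gamma(1,1)/\Gamma(0.2,1)$ can be $10^{-3}$ or $10^3$, and the best learning rate can increase with the horizon.

> **Takeaway:** Even if every sweep has the functional form of the bound, the positions of the minima can be unrelated.

### 4.2 Cooldown Length

**Corollary 4.2.** *Let $[1,2]\subseteq[\gamma_0,\gamma_1]$, $c_1\in[c_0,1)$ and $\delta>0$. For all large $T$, there is a deterministic convex $1$-Lipschitz problem with initial distance at most $1$ on which*

$$\inf_{\gamma\in[\gamma_0,\gamma_1]}L_T(\mathrm{wsd}_{\gamma,1})\ge1-\delta,$$

*while $L_T(\mathrm{cosine}_2)\le\delta$ and $L_T(\mathrm{wsd}_{2,c})\le\delta$ for all $c\in[c_0,c_1]$.*

*Proof.* Apply Theorem 3.3 on $K_0$ with $b=1$, $\Phi(\mathrm{cosine}_\gamma)=0$ and $\Phi(\mathrm{wsd}_{\gamma,c})=\frac\gamma2\,(c-c_1)_+/(1-c_1)$. For linear decay the target is $(1-\gamma/2)_++\gamma/2\ge1$. The other profiles in the statement have area at least $1$, so their target is zero. ∎

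By Lemma 3.4, linear decay with $\gamma=1$ has $L_T\le1+o(1)$ on every such problem. No larger gap is possible.

> **Takeaway:** Linear decay is worst-case optimal, but on a given problem it can trail `wsd` and `cosine` by essentially its entire guarantee.

## 5 Limitations

The examples are designed, and they contradict neither the bound nor the experiments of Schaipp et al. They concern the final loss of SGD, so they do not cover Adam, intermediate losses, or schedules that end at a positive value. The family $K$ is fixed before the problem is built.

Theorem 3.1 gives no useful estimate of $d$, $\kappa$ or the required horizon. We do not know whether $\kappa$ can be chosen uniformly over bounded targets. Theorem 3.3 avoids the scale factor, but its function depends on $T$ in an essential way, and we do not claim that it is robust to added noise.

## 6 Conclusion

Transfer from `wsd` to linear decay is guaranteed, up to constants, on quadratics with additive noise. On convex quartics, the tuning landscape over schedules that end at zero can take any continuous shape. A theorem that explains the observed transfer rules must therefore use more than convexity. Finding a measurable property of training problems that suffices remains open.

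## References

- Agarwal, N., Goel, S., Zhang, C. (2021). Acceleration via fractal learning rate schedules. arXiv:2103.01338.
- Ben Arous, G., Gheissari, R., Jagannath, A. (2022). High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. NeurIPS.
- Blanc, G., Gupta, N., Valiant, G., Valiant, P. (2020). Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT.
- Bordelon, B., Mori, F. (2026). Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774.
- Bu, Z., Xu, S., Mao, J. (2026). Convex dominance in deep learning I. arXiv:2602.07145.
- Colomban, N., Bach, F., Schaipp, F. (2026). Asymptotic risk of learning-rate schedules for least-squares regression with discretely distributed features. arXiv:2610.16518.
- Condat, L., Richtárik, P. (2026). Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428.
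- Defazio, A., Cutkosky, A., Mehta, H., Mishchenko, K. (2023). Optimal linear decay learning rate schedules and further refinements. arXiv:2310.07831.
- Fliess, M. (1976). Un outil algébrique: les séries formelles non commutatives. In *Mathematical Systems Theory*, Springer.
- Greenbaum, A., Pták, V., Strakoš, Z. (1996). Any nonincreasing convergence curve is possible for GMRES. SIAM J. Matrix Anal. Appl. 17.
- Grimmer, B., Shen, Q. (2026). Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048.
- Harvey, N., Liaw, C., Plan, Y., Randhawa, S. (2019). Tight analyses for non-smooth stochastic gradient descent. COLT.
- Kornowski, G., Shamir, O. (2026). Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870.
- Li, B., Wang, Z., Chen, F., Zhao, S., Zheng, R., Wu, L. (2026). Optimal learning rate schedules under functional scaling laws. arXiv:2602.06797.
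- Livni, R. (2024). The sample complexity of gradient descent in stochastic convex optimization. NeurIPS.
- Schaipp, F., Hägele, A., Taylor, A., Şimşekli, U., Bach, F. (2025). The surprising agreement between convex optimization theory and learning-rate scheduling for large model training. ICML.
- Schliserman, M., Sherman, U., Koren, T. (2025). The dimension strikes back with gradients. ALT.
- Singh, S., Mishra, A., Raut, S. (2026). Same loss, same noise, opposite schedules. arXiv:2607.12360.
- Sussmann, H. (1976). Semigroup representations, bilinear approximation of input-output maps, and generalized inputs. In *Mathematical Systems Theory*, Springer.
- Wen, G., Bietti, A., Ghosh, N., Misiakiewicz, T., Wu, D. (2026). On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449.
- Zamani, M., Glineur, F. (2025). Exact convergence rate of the last iterate in subgradient methods. SIAM J. Optim. 35. Numbering follows arXiv:2307.11134.

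# Appendix

- Appendix A: two lemmas on ODEs.
- Appendix B: proof of Theorem 3.1.
- Appendix C: proofs of Proposition 3.2, Theorem 3.3 and Lemma 3.4.

## A Auxiliary Lemmas

Set $\beta_1=0$ and $\beta_2=1$. For $\eta\ge0$, let $\theta_j(\eta)$ be the non-negative root of $\theta(\theta+\beta_j)=\eta/4$:

$$\theta_1(\eta)=\frac{\sqrt\eta}2,\qquad\theta_2(\eta)=\frac{\sqrt{1+\eta}-1}2.$$

Both are at most $\bar\theta:=\sqrt H/2$ on $[0,H]$.

Suppose that $\dot u=-M(s)u$ and $\dot{\tilde u}=-\tilde M(s)\tilde u$ start from the same point $u_0$, with $M,\tilde M$ continuous and positive semidefinite. Both flows are non-expansive, so variation of constants gives

$$\max_{s\in[0,1]}\|u(s)-\tilde u(s)\|\le\|u_0\|\int_0^1\|M-\tilde M\|.\tag{3}$$

**Lemma A.1.** *For $m\in\mathbb N$, positive semidefinite $A_1,A_2\in\mathbb R^{m\times m}$ and $u_0,\ell\in\mathbb R^m$, let $u_h$ solve*

$$\dot u=-h\,\big(\theta_1(h)A_1+\theta_2(h)A_2\big)u,\qquad u(0)=u_0.$$

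*The functions $h\mapsto\langle\ell,u_h(1)\rangle$ are dense in $C(K)$. This remains true if we require $A_1\succ0$ and $\|u_0\|=1$.*

*Proof.* These functions are continuous by (3), and $A_1=A_2=0$ gives the constants. Direct sums give linear combinations. The product of two such functions is given by the positive semidefinite matrices $A_j\otimes I+I\otimes A_j'$ and the vectors $u_0\otimes u_0'$ and $\ell\otimes\ell'$. Thus the functions form an algebra. By the Stone–Weierstrass theorem, it suffices to show that their values determine $h$.

Let $\sigma_h(s)=\int_0^sh\,\theta_1(h)$. For $\lambda,\mu>0$, take

$$A_1=\begin{pmatrix}\lambda&0\\0&0\end{pmatrix},\quad A_2=\mu\begin{pmatrix}1&1\\1&1\end{pmatrix},\quad u_0=\begin{pmatrix}1\\0\end{pmatrix},\quad\ell=\begin{pmatrix}0\\1\end{pmatrix}.$$

By (3), $u_h(s)=(e^{-\lambda\sigma_h(s)},0)+O(\mu)$. Integrating the second coordinate of the ODE gives

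$$\lim_{\mu\downarrow0}\frac{-\langle\ell,u_h(1)\rangle}\mu=\int_0^1h\,\theta_2(h)\,e^{-\lambda\sigma_h}\,ds.\tag{4}$$

The map $\sigma_h$ is a $C^1$ diffeomorphism from $(0,\tau_h)$ onto $(0,\sigma_h(1))$. Define $k=h\circ\sigma_h^{-1}$ on the latter interval and extend it by zero. Then $k$ is bounded and continuous on $(0,\infty)$. After a change of variables, (4) equals

$$\int_0^\infty e^{-\lambda\sigma}\varrho(k(\sigma))\,d\sigma,\qquad\varrho(\eta):=\frac{\sqrt\eta}{1+\sqrt{1+\eta}},$$

because $\varrho=\theta_2/\theta_1$ for $\eta>0$.

By uniqueness of the Laplace transform, these integrals determine $\varrho\circ k$. Since $\varrho$ is strictly increasing, they determine $k$. Finally, on the interval where $k>0$,

$$\sigma_h^{-1}(\sigma)=\int_0^\sigma\frac{d\sigma'}{k(\sigma')\,\theta_1(k(\sigma'))}.$$

So $k$ determines $\sigma_h$, and hence $h$.

For the last claim, rescale $u_0$ and $\ell$. If $u_0=0$, use a unit vector and $\ell=0$ instead. Then add a small multiple of $I$ to $A_1$ and apply (3). ∎

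**Lemma A.2.** *For each $\zeta\in(0,1)$ there is $\Lambda_0=\Lambda_0(K,\zeta)$ with the following property. Let $\Lambda\ge\Lambda_0$, $h\in K$, $j\in\{1,2\}$, and let $e:[0,1]\to[0,\bar e]$ be continuous. Then the solution of*

$$\dot q=2\Lambda h\,\big[h/4-q(q+\beta_j+e)\big],\qquad q(0)=0,$$

*stays in $[0,\bar\theta]$ and satisfies*

$$q\le\theta_j(h)+3\zeta\ \text{ on }[0,1],\qquad q\ge\theta_j(h)-\bar e-2\zeta\ \text{ on }[\zeta,1].$$

*Proof.* The vector field is non-negative at $q=0$ and non-positive at $q=\bar\theta$, which gives the range.

Write $\vartheta(s)=\theta_j(h(s))$. By equicontinuity of $K$, there is $\Delta\in(0,\zeta]$, independent of $h$ and $j$, such that $\vartheta$ varies by at most $\zeta$ on intervals of length $\Delta$. Choose $\Lambda_0$ with $8\Lambda_0\zeta^4\Delta>\bar\theta$. From $h/4=\vartheta(\vartheta+\beta_j)\ge\vartheta^2$ we get

$$\dot q\le-8\Lambda\vartheta^2(q-\vartheta)^2\quad\text{if }q\ge\vartheta,\tag{5}$$

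$$\dot q\ge8\Lambda\vartheta^2(\vartheta-q-\bar e)^2\quad\text{if }q+\bar e\le\vartheta.\tag{6}$$

*Upper bound.* Suppose $q(s)>l+\zeta$, where $l=\vartheta(s)+2\zeta$. Let $[s_0,s]$ be the longest interval ending at $s$ on which $\vartheta\le l$. On this interval, (5) shows that $q$ cannot increase while it exceeds $l$. Hence $q>l+\zeta$ throughout $[s_0,s]$.

Since $q(0)=0$, we have $s_0>0$ and therefore $\vartheta(s_0)=l$. It follows that $s-s_0>\Delta$, and that $\vartheta\ge\zeta$ on $[s_0,s_0+\Delta]$. By (5), $q$ decreases there by at least $8\Lambda\zeta^4\Delta>\bar\theta$, a contradiction.

*Lower bound.* Suppose $s\ge\zeta$ and $q(s)<l$, where now $l=\vartheta(s)-\bar e-2\zeta$. Then $l>0$, and $\vartheta\ge l+\bar e+\zeta$ on $[s-\Delta,s]$. On this interval, (6) gives $\dot q\ge8\Lambda\zeta^4$ whenever $q<l$. Hence $q<l$ throughout the interval, and $q$ increases on it by more than $\bar\theta$, a contradiction. ∎

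## B Proof of Theorem 3.1

By Lemma A.1 applied to $\sqrt\Phi$, fix $m$, $A_1\succ0$, $A_2\succeq0$, $\ell$ and a unit vector $u_0$ such that

$$|\langle\ell,u_h(1)\rangle^2-\Phi(h)|\le\delta/4\qquad(h\in K).\tag{7}$$

We will choose $\varepsilon\in(0,1)$, $\Lambda$, $n$ and $T$, in this order. Write

$$x=(y_1,y_2,w,v)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^m\times\mathbb R,\qquad d=2n+m+1.$$

Put $q_j=\Lambda\|y_j\|^2$, $p_j=q_j+w^\top A_jw$ and $Z=(q_1,q_2,w)$. Define

$$F(x)=\mathcal F(Z)+\frac\Lambda2v^2,\qquad\mathcal F(Z)=\frac{p_1^2+p_2^2}4+\frac{q_2}2+\frac\varepsilon2\langle\ell,w\rangle^2,$$

$$x_1=\big(0,0,\varepsilon u_0,\sqrt{1-\varepsilon^2}\big),\qquad\kappa=\varepsilon^3/2.$$

Each $p_j$ is a positive semidefinite quadratic form, so $F$ has the required form. As $A_1\succ0$, it vanishes only at $0$. The coordinate $v$ serves only to make $\|x_1\|=1$.

Let $X=(y_1,y_2,w)$. Then $\nabla_XF=M(X)X$, where

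$$M(X)=\operatorname{diag}\big(\Lambda p_1I,\ \Lambda(p_2+1)I,\ p_1A_1+p_2A_2+\varepsilon\ell\ell^\top\big).$$

**Step 1: the limiting ODE.** Let $\bar Z_h$ solve

$$\dot q_j=2\Lambda h\,\big[h/4-q_j(p_j+\beta_j)\big],\qquad\dot w=-h\,\big(p_1A_1+p_2A_2+\varepsilon\ell\ell^\top\big)w,\tag{8}$$

starting from $(0,0,\varepsilon u_0)$. Abbreviate this as $\dot Z=\mathcal V(h,Z)$, where $\mathcal V$ is a polynomial. Along the solution, $q_j\in[0,\bar\theta]$ and $\|w\|\le\varepsilon$, so it exists on $[0,1]$.

Let $\Lambda\ge\Lambda_0(K,\varepsilon^4)$ and apply Lemma A.2 with $e=w^\top A_jw\le\|A_j\|\varepsilon^2$. In this step, implied constants do not depend on $\varepsilon$, $\Lambda$ or $h$. Since $h(1)=0$, we obtain

$$q_j(1)\le3\varepsilon^4,\qquad p_j(1)=O(\varepsilon^2),\qquad\int_0^1|p_j-\theta_j(h)|=O(\varepsilon^2).$$

By (3), $w(1)/\varepsilon=u_h(1)+O(\varepsilon)$. Therefore

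$$\mathcal F(\bar Z_h(1))=\kappa\big(\langle\ell,u_h(1)\rangle^2+O(\varepsilon)\big).$$

Using (7), fix $\varepsilon$ so small that, for all $\Lambda\ge\Lambda_0(K,\varepsilon^4)$,

$$|\mathcal F(\bar Z_h(1))-\kappa\Phi(h)|\le\kappa\delta/2\qquad(h\in K).\tag{9}$$

**Step 2: the coordinate $v$.** Let $\underline S=\min_{h\in K}S_h(0)>0$. By (A1),

$$\mathbb Ev_{t+1}^2=(1-\Lambda h_t/T)^2\,\mathbb Ev_t^2+\frac{h_t^2}{Td}.$$

For large $T$ we have $T\ge\Lambda H$ and $T^{-1}\sum_th_t\ge\underline S/2$ on $K$. Hence $\mathbb Ev_t^2\le1+H^2$ for all $t$, and $\mathbb Ev_T^2\le e^{-\Lambda\underline S}+H^2/d$. Fix $\Lambda\ge\Lambda_0(K,\varepsilon^4)$ with $\Lambda e^{-\Lambda\underline S}\le\kappa\delta/4$. For all large $n$ and $T$,

$$\tfrac\Lambda2\,\mathbb Ev_T^2\le\kappa\delta/4.\tag{10}$$

From now on, constants may depend on everything fixed so far. They do not depend on $n$, $T$, $t$, $h$ or the noise law.

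**Step 3: stability and moments.** There are $C,c_*>0$ such that

$$0\preceq M(X)\preceq C(1+\|X\|^2)I,\qquad\langle X,M(X)X\rangle\ge p_1^2+p_2^2\ge c_*\|X\|^4.$$

The last inequality uses $A_1\succ0$. With superscripts denoting blocks of the noise, the update is

$$X_{t+1}=\tilde X_t-\frac{h_t}{\sqrt T}\xi_t^X,\qquad\tilde X_t=\Big(I-\frac{h_t}TM(X_t)\Big)X_t.$$

Let $B=(2\sqrt T/c_*)^{1/3}$. Take $T$ so large that $H\le\sqrt T$ and $HC(1+(B+1)^2)\le T$. We claim that $\|X_t\|\le B+1$ for all $t$, almost surely.

This holds for $t=1$. If it holds at time $t$, then $0\preceq h_tM(X_t)/T\preceq I$. Thus $\|\tilde X_t\|^2\le\|X_t\|^2-c_*h_t\|X_t\|^4/T$, and so

$$\|\tilde X_t\|\le\|X_t\|-\frac{c_*h_t}{2T}\|X_t\|^3.$$

If $\|X_t\|\ge B$, this decrease is at least $h_t/\sqrt T$, and $\|X_{t+1}\|\le\|X_t\|$. Otherwise $\|X_{t+1}\|\le B+H/\sqrt T\le B+1$. This proves the claim. It also gives

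$$\alpha_t\|\nabla^2f(x_t)\|=O(B^2/T)=O(T^{-2/3}).$$

Let $\Psi(X)=(1+\|X\|^2)^4$. Its Hessian has norm at most an absolute constant times $(1+\|X\|^2)^3$. The noise step is centered and has length at most $H/\sqrt T\le1$. Taylor's formula and $\|\tilde X_t\|\le\|X_t\|$ therefore give $\mathbb E\Psi(X_{t+1})\le(1+C/T)\,\mathbb E\Psi(X_t)$. Consequently,

$$\max_{t\le T}\mathbb E\|X_t\|^8\le C.\tag{11}$$

In particular, $\mathbb E\|g_t\|^2=1+\mathbb E\|\nabla F(x_t)\|^2/T=1+O(1/T)$.

**Step 4: SGD follows the ODE.** Let $Z_t$ be the value of $Z$ at $x_t$. Expanding the update gives

$$Z_{t+1}=Z_t+\frac1T\mathcal V(h_t,Z_t)+\mu_t+\rho_t.$$

In the $w$-coordinates, $\mu_t=-h_t\xi_t^w/\sqrt T$ and $\rho_t=0$. In the coordinate $q_j$, with $\tilde y_j$ the corresponding block of $\tilde X_t$,

$$\mu_t=-\frac{2\Lambda h_t}{\sqrt T}\langle\tilde y_j,\xi_t^{y_j}\rangle+\frac{\Lambda h_t^2}T\Big(\|\xi_t^{y_j}\|^2-\frac nd\Big),$$

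$$\rho_t=\frac{\Lambda^2h_t^2}{T^2}(p_j+\beta_j)^2q_j+\frac{\Lambda h_t^2}T\Big(\frac nd-\frac12\Big).$$

By (A1), the $\mu_t$ are martingale differences, and $\mathbb E\langle\tilde y_j,\xi_t^{y_j}\rangle^2=\mathbb E\|\tilde y_j\|^2/d$. Also $|n/d-1/2|=(m+1)/(2d)$. With (11), this yields

$$\mathbb E\|\mu_t\|^2+\mathbb E\|\rho_t\|\le C\Big(\frac1{Td}+\frac1{T^2}\Big).$$

Set $\Xi=\max_{t<T}\big\|\sum_{i\le t}(\mu_i+\rho_i)\big\|$. Doob's $L^2$ inequality gives $\mathbb E\Xi\le C(d^{-1/2}+T^{-1/2})$.

The points $\bar Z_h((t-1)/T)$ satisfy the same recursion without $\mu_t$ and $\rho_t$, up to a total discretization error $\omega_T$. By equicontinuity, $\omega_T\to0$ uniformly on $K$. Let $C_1$ be a Lipschitz constant of $\mathcal V(\eta,\cdot)$, for $\eta\le H$, on the unit neighborhood of $[0,\bar\theta]^2\times\{\|w\|\le1\}$. On the event $e^{C_1}(\Xi+\omega_T)\le1$, induction on $t$ gives

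$$\|Z_t-\bar Z_h((t-1)/T)\|\le(1+C_1/T)^{t-1}(\Xi+\omega_T)\le1.$$

Hence $Z_T-\bar Z_h(1)\to0$ in probability as $n,T\to\infty$, uniformly on $K$. The function $\mathcal F$ is continuous, and $\mathcal F(Z_T)$ is bounded in $L^2$ by (11). So for all large $n$ and $T$,

$$\mathbb E|\mathcal F(Z_T)-\mathcal F(\bar Z_h(1))|\le\kappa\delta/4\qquad(h\in K).\tag{12}$$

Fix $n$ large enough for (10) and (12). Adding (9), (10) and (12) proves the theorem. ∎

## C Missing Proofs

### C.1 Proof of Proposition 3.2

Work in an eigenbasis of $A$, with eigenvalues $\lambda_i$ and noise variances $\Sigma_{ii}$. The recursion

$$\mathbb Ex_{t+1,i}^2=(1-\lambda_ih_t/T)^2\,\mathbb Ex_{t,i}^2+h_t^2\Sigma_{ii}/T$$

gives

$$L(h)=\sum_i\frac{\lambda_i}2\Big(x_{1,i}^2e^{-2\lambda_iS_h(0)}+\Sigma_{ii}I_h(\lambda_i)\Big),\qquad I_h(\lambda)=\int_0^1h^2e^{-2\lambda S_h}\,ds.$$

The first terms agree for the two profiles, and $1$ lies between the two claimed constants. It remains to compare $I_h(\lambda)$.

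As in Wen et al. (2026), we compare the profiles at equal remaining area $\sigma=S_h(s)\in[0,\gamma(1-c/2)]$. In this variable, `wsd` and linear decay are

$$k_c(\sigma)=\min\{\gamma,\sqrt{2\gamma\sigma/c}\},\qquad k_1(\sigma)=\sqrt{2(2-c)\gamma\sigma},$$

and $I_h(\lambda)=\int k(\sigma)e^{-2\lambda\sigma}d\sigma$. The ratio

$$k_1/k_c=\max\big\{\sqrt{c(2-c)},\ \sqrt{2(2-c)\sigma/\gamma}\big\}$$

is at least $\sqrt{c(2-c)}$, which gives the lower bound. It is non-decreasing in $\sigma$, while $e^{-2\lambda\sigma}$ is non-increasing. Chebyshev's integral inequality for the measure $k_c\,d\sigma$ gives

$$\frac{\int k_1e^{-2\lambda\sigma}d\sigma}{\int k_ce^{-2\lambda\sigma}d\sigma}\le\frac{\int k_1\,d\sigma}{\int k_c\,d\sigma}=\frac{(2-c)^2\gamma^2/3}{(1-2c/3)\gamma^2}=\frac{(2-c)^2}{3-2c}.$$

For $d=1$, $x_1=0$ and non-zero noise, the two constants are approached as $\lambda\to\infty$ and $\lambda\to0$. ∎

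### C.2 Proof of Theorem 3.3

Each step will displace a fresh coordinate, which then descends a slope chosen from the step sizes seen so far.

**Step 1: the slopes.** Let $\lambda(h)=1-\sqrt{1-\Phi(h)/V(h)}\in[0,1]$. For $k\in\mathbb N$, define

$$\psi_k(h,s)=\min\big\{1,\ k(s-r(h))_+,\ (k(1-s)-1)_+\big\},\qquad a(h,s)=\lambda(h)\psi_k(h,s)\frac{h(s)}{2S_h(s)},$$

with $a(h,1)=0$. The function $a$ is continuous on $K\times[0,1]$, since it vanishes for $s\ge1-1/k$. Set

$$J(h):=\int_0^1a\,(h-aS_h)_+\,ds=\int_0^1\lambda\psi_k(2-\lambda\psi_k)\frac{h^2}{4S_h}\,ds.$$

As $k\to\infty$, these continuous functions increase to $\lambda(2-\lambda)V=\Phi$. By Dini's theorem, we can fix $k$ with $|J-\Phi|\le\delta/3$. Let $\bar a\ge1$ be an upper bound for $a$.

If $h=h'$ on $[0,s]$, then $a(h,s)=a(h',s)$. Indeed, by (A2), either $h=h'$ or both values are zero. Also $a(\cdot,0)=0$. By compactness of $K\times K\times[0,1]$, there is therefore $\rho>0$ such that

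$$\int_0^s(h-h')^2\le\rho\quad\Longrightarrow\quad|a(h,s)-a(h',s)|\le\frac\delta{3H}.\tag{13}$$

Choose $h^1,\dots,h^N\in K$ such that every $h\in K$ is within uniform distance $\sqrt{\rho/2}$ of one of them. None of these choices depends on $T$.

**Step 2: the function.** Let $\alpha_t^i$ be the step sizes of $h^i$, and let $a_{t,i}=a(h^i,t/T)$. Let $\underline\alpha>0$ be the smallest step size over $h\in K$ and $1\le t<T$. Set

$$\iota=\min\Big\{\frac{\underline\alpha}2,\frac1T\Big\},\qquad\varepsilon=\frac\iota{12H^2T^3},\qquad\chi=1-T^{-1/4},\qquad\nu=\frac{\bar aH}{T^{3/2}}.$$

The variables are $y_{t,i}$, $z_t$ and $v$, for $1\le t<T$ and $1\le i\le N$. Define the affine functions

$$Q_{t,i}=\sum_{j<t}\alpha_j^i\,(2Tz_j-\alpha_j^i),\qquad\phi_{t,i}=-\chi y_{t,i}-\frac{z_t}T+\varepsilon\big(6H^2(T-t)+Q_{t,i}\big),$$

and let

$$f=\max\Big\{0,\ \max_{t,i}\phi_{t,i}\Big\}+\frac1T\sum_{t,i}a_{t,i}\,(y_{t,i}-\nu)_++\frac b{\sqrt T}\,v_+.$$

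This function is convex and non-negative. Its Lipschitz constant is at most

$$\chi+1/T+2\varepsilon TH+\bar a\sqrt{N/T}+b/\sqrt T,$$

which is below $1$ for large $T$. In each maximum, including the positive parts, the oracle differentiates one maximizing term, with any fixed rule for ties. We start at $y=0$, $z=0$ and $v=1-H/T$.

**Step 3: the trajectory.** Fix $h\in K$. We claim that at $x_t$, for $1\le t\le T$,

$$y\ge0,\qquad z_j=y_{j,i}=0\ \ (j\ge t),\qquad|Tz_j-\alpha_j|\le t\iota/T\ \ (j<t).\tag{14}$$

This holds for $t=1$. Under (14), we have $\iota\le Tz_j\le2H/\sqrt T$ for $j<t$. Hence every $Q_{j,i}$ lies in $[-H^2,4H^2]$, and

$$\begin{aligned}
\phi_{j,i}&\le-\iota/T^2+6\varepsilon H^2T<0&&(j<t),\\
\phi_{t,i}&\ge\varepsilon H^2\big(6(T-t)-1\big)>0&&(t<T),\\
\phi_{j,i}&\le\varepsilon H^2\big(6(T-t)-2\big)&&(j>t).
\end{aligned}$$

For $t<T$, the oracle thus selects some $\phi_{t,i_t}$, where $i_t$ maximizes $Q_{t,i}$. The step sets $y_{t,i_t}=\chi\alpha_t$ and $Tz_t=\alpha_t$. It changes each earlier $Tz_j$ by at most $2\varepsilon TH^2\le\iota/T$. Any other $y$-coordinate moves only if it is at least $\nu$, and then decreases by at most $\nu$. This proves (14) for $t+1$.

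The first term of $f$ vanishes at $x_T$. By the same estimate, $f=0$ at the point $y=0$, $z_j=\alpha_j^1/T$, $v=0$. This minimizer has $\|z\|\le H/T$, so it is within distance $1$ of $x_1$. If $b=0$, we may leave $v$ unchanged, and the distance is at most $H/T$.

**Step 4: the loss.** Maximizing $Q_{t,i}$ is the same as minimizing $\sum_{j<t}(Tz_j-\alpha_j^i)^2$. By (14), the choice of the $h^i$ and the triangle inequality,

$$\Big(\sum_{j<t}(\alpha_j-\alpha_j^{i_t})^2\Big)^{1/2}\le\sqrt{\rho/2}+2T^{-1/2}.$$

The sum is a Riemann sum for $\int_0^{t/T}(h-h^{i_t})^2$, with error tending to zero uniformly in $h$ and $t$. For large $T$, (13) therefore gives

$$|a_{t,i_t}-a(h,t/T)|\le\delta/(3H).\tag{15}$$

After step $t$, the coordinate $y_{t,i_t}$ decreases by $\alpha_ja_{t,i_t}/T$ at each step $j$, as long as it exceeds $\nu$. It never increases again. The coordinates $y_{t,i}$ with $i\ne i_t$ stay at zero. Treating $v$ in the same way, we find

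$$L_T(h)=\frac1T\sum_{t<T}a_{t,i_t}\Big(\chi h_t-\sqrt T\nu-a_{t,i_t}\frac{R_t}{\sqrt T}\Big)_++b\Big(1-\frac HT-b\frac{R_0}{\sqrt T}\Big)_+.$$

Here $\chi\to1$, $\sqrt T\nu\to0$, and $R_t/\sqrt T-S_h(t/T)\to0$ uniformly. For $0\le\eta\le H$ and $S\ge0$, the map $a\mapsto a(\eta-aS)_+$ is $H$-Lipschitz on $[0,\infty)$. By (15), the first term is within $\delta/3+o(1)$ of $J(h)$, uniformly on $K$. The second converges uniformly to $b(1-bS_h(0))_+$. Since $|J-\Phi|\le\delta/3$, the theorem follows. ∎

### C.3 Proof of Lemma 3.4

Set $W_T=0$, $W_{T-1}=\sqrt{\alpha_{T-1}}$, and $W_{t-1}=W_t+\alpha_t/W_t$ for $1\le t<T$. Squaring gives $W_t^2\ge2R_t$ for $0\le t<T$.

Let $\omega_t=W_{t-1}-W_t$, and let $\bar x_0$ be a minimizer with $\|x_1-\bar x_0\|\le D$. For $1\le t\le T$, define

$$e_t=\frac{x_t-\bar x_{t-1}}{W_{t-1}},\qquad\bar x_t=\bar x_{t-1}+\omega_te_t.$$

Then $x_t-\bar x_t=W_te_t$. Hence $\bar x_T=x_T$, and $e_{t+1}=e_t-\omega_tg_t$ for $t<T$. Define $e_{T+1}$ by the same formula, with any $g_T\in\partial f(x_T)$. Since $\omega_t/W_{t-1}\in[0,1]$, convexity gives

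$$f(\bar x_t)-f(\bar x_{t-1})\le\frac{\omega_t}{W_{t-1}}\big(f(x_t)-f(\bar x_{t-1})\big)\le\omega_t\langle g_t,e_t\rangle\le\frac{\|e_t\|^2-\|e_{t+1}\|^2+\omega_t^2}2.$$

Sum over $t$, and use $\omega_t=\alpha_t/W_t$ for $t<T$ and $\omega_{T-1}^2=\omega_T^2=\alpha_{T-1}$. This gives

$$f(x_T)-\min f\le\frac{D^2}{4R_0}+\frac14\sum_{t=1}^{T-2}\frac{\alpha_t^2}{R_t}+\alpha_{T-1}.$$

Multiply by $\sqrt T$ and pass to the limit as in (1). ∎
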